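# Reinforcement Learning for Control with Unconditional Stability Guarantee: The Exact Price of Model-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees in reinforcement learning (RL) usually state that the learned policy is mean square stable with high probability. This paper determines when the whole learning loop can be mean square stable, with no confidence level, model, reset or initial stabilizing policy. Consider an unknown nonlinear stochastic system with $k$ actions. Suppose that some policy in a separable class contracts a given Lyapunov function by a factor $\lambda$ in $p$-th mean, $p\ge2$, and that no action expands it by more than $K$ in root mean square. We prove that the minimax root mean square rate of a learning controller is exactly
$$\lambda^{\vartheta}K^{1-\vartheta},\qquad \vartheta=\min\{1,\,p/(2k)\},$$
however large the policy class is. An explicit model-free algorithm attains this rate. When the Lyapunov function is only known to belong to a list with moment orders $p_j$, the sharp condition is the Kraft-type inequality $\sum_j 2k/p_j\le1$. Without a Lyapunov function, the required order is exponential in the settling time. For the clipped cost, the obstruction disappears and one universal controller suffices.

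## 1 Introduction

RL can produce controllers for systems that have no tractable model, and Lyapunov's method is the main tool for equipping them with a stability guarantee. Building on [2], Han et al. [1] consider a continuous state space, finitely many actions, a softmax policy and a Lyapunov critic. They ask for a policy that is mean square stable with a prescribed probability over the training data. Other statistical guarantees are available for learned certificates [3], Lyapunov-based control and RL [4,5], and linear systems with multiplicative noise or packet loss [6,7].

A high-confidence guarantee conditions on successful training. If training fails with any positive probability and the resulting policy is exponentially unstable, the second moment of the actual state diverges. The controller must therefore keep learning, and its errors must become rare faster than they become expensive. Whether a model-free controller can do this is the subject of this paper.

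For deterministic or bounded disturbances, switching control gives a positive answer [8–11]. A candidate is discarded when the trajectory leaves an envelope that a good candidate never leaves. Under multiplicative noise, a mean square stabilizing policy may leave every such envelope with positive probability, so this argument does not apply.

Another line of work finds exact thresholds for moment stabilization with a known noise law [12,13], or for adaptive stabilization of linear jump systems [14]. Moments of the state are exponential moments of accumulated logarithmic gains. This connects the question to universal strategies for exponential costs [15], risk-sensitive control [16] and the heavy tails of bandit algorithms [17]. To our knowledge, this literature does not determine the limits of model-free moment stabilization over a policy class.

The contributions are as follows, where $k$ is the number of actions.

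1. **Given Lyapunov function.** We find the exact minimax rate and an algorithm that attains it (Theorem 1). With an ordinary mean square Lyapunov function, stability can be guaranteed if and only if $\lambda K^{k-1}<1$. With one of order $2k$, learning costs nothing in rate.
2. **No Lyapunov function.** If a good policy contracts the state in $T$ steps, the required order lies between $2k^T/T$ and $2k^T$ (Theorem 2).
3. **Several candidates.** The condition $\sum_j2k/p_j\le1$ is sufficient and, in the worst case, necessary (Theorem 3). For $m$ candidates of equal order, the threshold is $2km$.
4. **Clipped cost.** For the cost used in [1], one controller works for every system of linear growth that some policy in the class stabilizes exponentially in mean square (Theorem 4).

Several ingredients are classical. We use exponential weights [18,19], matrix scaling [20], betting supermartingales [21] and switching with growing envelopes [8,9]. The factor $k$ has a combinatorial precursor in mistake bounds for plurality voting under bandit feedback [22]. The main new step is to balance the action distribution so that the state is bounded along every sample path in terms of a supermartingale attached to the unknown good policy.

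Section 2 formulates the problem. Section 3 proves the pathwise bound, and Section 4 derives the four theorems. Section 5 gives an example.

## 2 Preliminaries

### 2.1 Problem statement

Consider the system
$$s_{t+1}\sim P(\cdot\,|s_t,a_t),\qquad t\ge0. \tag{1}$$
The state space $\mathcal S\subseteq\mathbb R^d$ is a Borel set containing $0$, and $\mathcal A=\{1,\dots,k\}$ with $k\ge2$. The kernel $P$ is unknown and need not be continuous or ergodic.

A *policy* is a Borel map $s\mapsto\pi(\cdot|s)$ into the simplex $\Delta(\mathcal A)$. A *learning controller* draws $a_t$ from a distribution that depends measurably on $(s_0,a_0,\dots,s_t)$.

**Definition 1.** The closed loop is mean square stable (MSS) if $\mathbb E\|s_t\|^2\to0$ for every $s_0$. The expectation covers all randomness, including the data from which the controller learns.

The controller is given a policy class $\Pi$.

**Assumption 1.** The class $\Pi$ is separable in the distance $\sup_{s,a}|\pi(a|s)-\pi'(a|s)|$.

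**Remark 1.** Assumption 1 is in force throughout. It covers countable classes and the class of all continuous policies on a compact set. It also covers softmax ReLU networks of all sizes with real weights, provided that their input is bounded, as is a clipped or normalized state.

**Lemma 1.** There is a list of policies $\pi_1,\pi_2,\dots$ such that, for every $\pi\in\Pi$ and $\zeta>0$, some $i$ satisfies $\pi_i\le e^{\zeta}\pi$ pointwise.

*Proof.* For each $\tilde\pi$ in a countable dense subset of $\Pi$ and each rational $\tau\in(0,1/k)$, list the policy proportional to $(\tilde\pi-\tau)_+$. Its normalizing constant is at least $1-k\tau$. If $\tilde\pi$ is within $\tau$ of $\pi$, the listed policy is at most $\pi/(1-k\tau)$. ∎

Fix such a list and weights $v_i>0$ with $\sum_iv_i=1$. A countable class can serve as its own list.

A *critic* is a Borel function $L$ with $\alpha_1\|s\|\le L(s)\le\alpha_2\|s\|$ for some $\alpha_1,\alpha_2>0$. For $0<\lambda<1\le K$, consider the decrease condition of order $p$,
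$$\sum_a\pi(a|s)\,\mathbb E[L(s')^p\,|\,s,a]\le\lambda^pL(s)^p\quad\text{for all }s, \tag{2}$$
and the growth condition of order $q$,
$$\mathbb E[L(s')^q\,|\,s,a]\le K^qL(s)^q\quad\text{for all }s,a. \tag{3}$$

For $p=2$, condition (2) is the usual pointwise mean square Lyapunov inequality for $L^2$, of which [1,2] use an averaged form. We will assume that (2) holds for some $\pi\in\Pi$. The controller does not know which.

### 2.2 Erasure systems

All lower bounds come from one construction. Fix a map $F:\mathcal S\times\mathcal A\to\mathcal S$ with $F(0,a)=0$ and a finite set $\Theta$. In system $\theta\in\Theta$, the next state is $F(s,a)$ with probability $\delta_\theta(s,a)>0$ and is $0$ otherwise.

**Lemma 2.** Let $\omega$ be a probability vector on $\Theta$ and let $f\ge0$. Every learning controller satisfies
$$\max_\theta\mathbb E_\theta f(s_t)\ \ge\ \min_{a_0,\dots,a_{t-1}}f(\bar s_t)\prod_{u<t}\prod_\theta\delta_\theta(\bar s_u,a_u)^{\omega_\theta},$$
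where $\bar s_0=s_0$ and $\bar s_{u+1}=F(\bar s_u,a_u)$.

*Proof.* Let $\mu$ be the law of the controller's first $t$ actions on the deterministic system $F$. This law does not depend on $\theta$. Keeping only paths without erasure gives
$$\mathbb E_\theta f(s_t)\ge\sum_{\mathbf a}\mu(\mathbf a)f(\bar s_t)\prod_{u<t}\delta_\theta(\bar s_u,a_u).$$
Average over $\theta$ with weights $\omega$, and apply the arithmetic–geometric mean inequality for each $\mathbf a$. ∎

We will sometimes specify $F$ by a finite directed graph. Its nodes $y$ index the coordinate vectors $e_y$, and $\mathcal S=\{\xi e_y:\xi\ge0\}$. If action $a$ leads from $y$ to $y'$ with *gain* $\gamma$, then $F(\xi e_y,a)=\gamma\xi e_{y'}$.

## 3 Single-trajectory stability analysis

A transition under action $a$ is evidence about every policy that might have chosen $a$. The next lemma gives policy $i$ a share $z_i(a)\in[0,1]$ of this evidence. The share is proportional to the importance weight, and its average over policies is the same for every action.

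**Lemma 3.** Let $(w_i)$ be a finite or countable probability vector and fix a state $s$. There exist $b\in\Delta(\mathcal A)$ and $z_i\in\Delta(\mathcal A)$ such that, for all $i$ and $a$,
$$\sum_iw_iz_i(a)=\frac1k,\qquad b(a)z_i(a)=\beta_i\,\pi_i(a|s), \tag{4}$$
where $\beta_i=\sum_ab(a)z_i(a)\in[0,1]$. They can be chosen as Borel functions of $(w,s)$.

*Proof.* First suppose that $\pi_i(a|s)\ge\tau>0$ for all $i,a$. For $\psi\in\mathbb R^k$, define
$$\Psi(\psi)=\sum_iw_i\log\sum_a\pi_i(a|s)e^{-\psi_a}+\frac1k\sum_a\psi_a. \tag{5}$$
This function is differentiable and is unchanged when a constant is added to all coordinates. On the subspace $\sum_a\psi_a=0$, it is at least $\log\tau-\min_a\psi_a$, which tends to infinity with $\|\psi\|$. Hence it has a global minimizer.

At the minimizer, set
$$z_i(a)\propto\pi_i(a|s)e^{-\psi_a},\qquad b(a)\propto e^{\psi_a},$$
both normalized over $a$. The equation $\nabla\Psi=0$ is the first identity in (4). The second holds because $b(a)z_i(a)$ is proportional to $\pi_i(a|s)$.

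In general, apply this argument to $(1-k\tau)\pi_i+\tau$ and let $\tau\to0$. The tuples $(b,z_1,z_2,\dots)$ lie in a compact metrizable product of simplices, so a subsequence converges. Dominated convergence preserves (4).

Finally, the solution set of (4) is Borel and has nonempty compact sections over $(w,s)$. Such a set admits a Borel selection [23, Theorem 18.18]. ∎

The next lemma is deterministic. Write $[y]_B$ for the projection of $y$ onto $[-B,B]$.

**Lemma 4.** Let $x\in(0,1/2]$, $\varepsilon_t\in(0,1]$ and $D_t\ge1$, and suppose that $\eta_t=x\varepsilon_t/D_t^2$ is nonincreasing. Given $U_t,V_t\ge0$ and $z_{i,t}\in[0,1]$, put
$$W_t=U_t^xV_t^{1-x},\qquad \ell_t=\big[\log(U_t/V_t)\big]_{D_t/x}, \tag{6}$$
with $\ell_t=0$ if $W_t=0$. Define
$$G_i(t)=\sum_{u<t}(x-z_{i,u})\ell_u,\qquad w_{i,t}=\frac{v_ie^{\eta_tG_i(t)}}{\sum_jv_je^{\eta_tG_j(t)}}. \tag{7}$$
If $\sum_iw_{i,t}z_{i,t}=x$ for all $t$, then for every $i$ and $t$,
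$$\prod_{u<t}W_u\le v_i^{-1/\eta_t}\prod_{u<t}e^{\varepsilon_u}E_{i,u}, \tag{8}$$
where
$$E_{i,u}=z_{i,u}U_u+(1-z_{i,u})V_u+e^{-D_u}W_u.$$

*Proof.* We first bound $G_i$. Let
$$\Phi_t(\eta)=\eta^{-1}\log\sum_iv_ie^{\eta G_i(t)}.$$
By Jensen's inequality, $\Phi_t$ is nondecreasing in $\eta$. Under $w_t$, the shares $z_{i,t}$ have mean $x$ and variance at most $x$. Moreover, $\eta_t|\ell_t|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\Phi_{t+1}(\eta_{t+1})-\Phi_t(\eta_t)\le\frac1{\eta_t}\log\sum_iw_{i,t}e^{\eta_t(x-z_{i,t})\ell_t}\le x\eta_t\ell_t^2\le\varepsilon_t.$$
Since $\Phi_0=0$ and $\Phi_t(\eta_t)\ge G_i(t)+\eta_t^{-1}\log v_i$, it follows that
$$G_i(t)\le\eta_t^{-1}\log(1/v_i)+\sum_{u<t}\varepsilon_u. \tag{9}$$

Next, drop the indices and suppose that $W>0$. If $\ell\le\log(U/V)$, then $We^{(1-x)\ell}\le U$. Otherwise $\ell=-D/x$, and $We^{(1-x)\ell}\le e^{-D}W$ because $x\le1/2$. Similarly, if $\ell\ge\log(U/V)$, then $We^{-x\ell}\le V$. Otherwise $\ell=D/x$, and $We^{-x\ell}=e^{-D}W$. Convexity in $z$ now gives
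$$We^{(z-x)\ell}\le zWe^{(1-x)\ell}+(1-z)We^{-x\ell}\le zU+(1-z)V+e^{-D}W. \tag{10}$$
This is also true when $W=0$.

To obtain (8), substitute (9) and (10) into the identity
$$\prod_{u<t}W_u=e^{G_i(t)}\prod_{u<t}W_ue^{(z_{i,u}-x)\ell_u}.\qquad∎$$

## 4 Reinforcement learning with unconditional stability guarantee

### 4.1 Policy learning with a given Lyapunov function

For $0<q\le p$, define
$$\varrho=\lambda^{\vartheta}K^{1-\vartheta},\qquad\vartheta=\min\Big\{1,\frac p{qk}\Big\}. \tag{11}$$
By Jensen's inequality, (2) implies the same condition of every smaller order. We may therefore replace $p$ by $\min\{p,qk\}$, which leaves $\varrho$ unchanged.

**Algorithm 1 (balanced policy learning).** The inputs are $L,p,q,\lambda,K$, the list $(\pi_i,v_i)$, and a nonincreasing sequence $\varepsilon_t\in(0,1/3]$. Replace $p$ by $\min\{p,qk\}$ and set
$$x=\frac1k,\qquad r=\frac{qk-p}{k-1},\qquad D_t=\log\frac{(K/\varrho)^q}{\varepsilon_t},\qquad\eta_t=\frac{\varepsilon_t}{kD_t^2}.$$
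For $t=0,1,\dots$:

1. Compute $w_t$ from (7).
2. Obtain $b$ and $(z_i)$ from Lemma 3 at $(w_t,s_t)$.
3. Apply $a_t\sim b$ and observe $g_t=L(s_{t+1})/L(s_t)$, with $g_t=0$ if $L(s_t)=0$.
4. Set $z_{i,t}=z_i(a_t)$, $U_t=(g_t/\lambda)^p$ and $V_t=(g_t/K)^r$, with $0^0=1$. Update $G_i$ by (6) and (7).

**Theorem 1.** Let $0<q\le p$.

(a) Let $L\ge0$ be Borel. Suppose that (3) holds, that (2) holds for a policy $\pi$, and that $\pi_i\le e^\zeta\pi$ with $\zeta\ge0$. Then Algorithm 1 satisfies, for all $t$,
$$\mathbb E L(s_t)^q\le v_i^{-1/\eta_t}\exp\Big(\zeta t+2\sum_{u<t}\varepsilon_u\Big)\varrho^{qt}L(s_0)^q. \tag{12}$$
In particular, if $\pi\in\Pi$ and $\varepsilon_t=(t+9)^{-1/2}$, then
$$\limsup_{t\to\infty}\big(\mathbb EL(s_t)^q\big)^{1/(qt)}\le\varrho.$$

(b) Let $L$ be any norm on $\mathcal S=\mathbb R^d$, and let $\Pi$ contain the $k$ policies that always choose the same action. There is a family of at most $k$ systems, each satisfying (3) and (2) for some $\pi\in\Pi$, on which every learning controller satisfies
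$$\max_\theta\mathbb E_\theta L(s_t)^q\ge\varrho^{qt}L(s_0)^q\quad\text{for all }t.$$

*Proof.* (a) Since $q\le p\le qk$, we have $r\in[0,q]$ and $xp+(1-x)r=q$. Hence $W_t=(g_t/\varrho)^q$. By (3), $L(s_t)$ remains zero almost surely once it is zero. Therefore
$$L(s_t)^q=\varrho^{qt}L(s_0)^q\prod_{u<t}W_u. \tag{13}$$
The first identity in (4) shows that Lemma 4 applies.

Let $\mathbb E_t$ denote expectation given the history up to $s_t$. The second identity in (4) and condition (2) give
$$\mathbb E_t[z_{i,t}U_t]=\beta_i\sum_a\pi_i(a|s_t)\,\mathbb E[U_t|s_t,a]\le\beta_ie^\zeta.$$
Since $r\le q$, condition (3) gives $\mathbb E[V_t|s_t,a]\le1$ for every $a$. Thus
$$\mathbb E_t[(1-z_{i,t})V_t]\le1-\beta_i.$$
Condition (3) also gives $e^{-D_t}\mathbb E_tW_t\le\varepsilon_t$. Adding the three bounds yields
$$\mathbb E_tE_{i,t}\le e^\zeta+\varepsilon_t\le e^{\zeta+\varepsilon_t}.$$
Taking expectations in (8) and using (13) proves (12).

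For $\varepsilon_t=(t+9)^{-1/2}$, both $1/\eta_t$ and $\sum_{u<t}\varepsilon_u$ are $O(\sqrt t\log^2t)$. The upper limit is therefore at most $e^{\zeta/q}\varrho$. Lemma 1 allows every $\zeta>0$, and the algorithm does not depend on $\zeta$.

(b) If $p\ge qk$, use the system $s'=\lambda s$. Otherwise, use the erasure systems with $F(s,a)=Ks$ and $\Theta=\mathcal A$, where
$$\delta_\theta(s,a)=(\lambda/K)^p\ \text{ if }a=\theta,\qquad\delta_\theta(s,a)=1\ \text{ otherwise}.$$
System $\theta$ satisfies (3), and it satisfies (2) for the constant action $\theta$. Apply Lemma 2 with uniform weights and $f=L^q$. Each step contributes $K^q(\lambda/K)^{p/k}=\varrho^q$. ∎

**Remark 2.** Take $q=2$ in the setting of part (b). One controller makes all systems satisfying (2) and (3) MSS if and only if $\varrho<1$. For $p=2$, this reads $\lambda K^{k-1}<1$. It holds for every $K$ if and only if $p\ge2k$.

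The size of $\Pi$ affects only the transient. For a finite class with uniform $v$ and constant $\varepsilon$, the prefactor $v_i^{-1/\eta}$ is $|\Pi|^{kD^2/\varepsilon}$. The proof uses only the conditional forms of (2) and (3) given the past, so it also covers time-varying and history-dependent plants.

Condition (3) makes the origin an equilibrium for every action. Additive noise is covered by the following consequence.

**Corollary 1.** Let $\varrho<1$ and $R>0$. Suppose that (2), for some $\pi\in\Pi$, and (3) hold whenever $L(s)>R$. Suppose also that $\mathbb E[L(s')^q|s,a]\le(KR)^q$ whenever $L(s)\le R$. Then one model-free controller achieves $\sup_t\mathbb EL(s_t)^q<\infty$ for all such systems.

*Proof.* Act arbitrarily in $\mathcal B=\{L\le R\}$. At time $0$ and at each exit from $\mathcal B$, start Algorithm 1 afresh with the function $L\mathbf 1_{\{L>R\}}$ and a small constant $\varepsilon$.

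Apply Theorem 1(a) to the system stopped in $\mathcal B$. For some $C<\infty$ and $\mu<1$,
$$\mathbb E[L(s_t)^q;\ s_0,\dots,s_t\notin\mathcal B]\le C\mu^tL(s_0)^q.$$
Decomposing according to the last visit to $\mathcal B$ gives
$$\mathbb EL(s_t)^q\le R^q+C\mu^tL(s_0)^q+C(KR)^q/(1-\mu).\qquad∎$$

### 4.2 Policy learning without a Lyapunov function

It is observed in [1] that REINFORCE corresponds to using the cost itself in place of a Lyapunov function. We now quantify what any algorithm loses when it has only the norm. Suppose that some $\pi\in\Pi$ contracts the state in $T$ steps and that growth is bounded:
$$\mathbb E^\pi\|s_T\|^p\le4^{-p}\|s_0\|^p,\qquad\mathbb E[\|s'\|^2|s,a]\le K^2\|s\|^2 \tag{14}$$
for all $s_0,s,a$.

**Theorem 2.**

(a) If $p\ge2k^T$, one controller depending only on $\Pi,T,K$ makes every system satisfying (14) MSS, with exponential decay.

(b) If $p<2k^T/T$, there are a finite class $\Pi$, a constant $K$ and finitely many systems satisfying (14) that no learning controller makes all MSS.

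*Proof.* (a) We may take $p=2k^T$. Put $x=k^{-T}$, and let $\mu_i(s)$ be the smallest action maximizing $\pi_i(\cdot|s)$. We apply Lemma 4 to blocks of $T$ steps, with $\varepsilon=1/10$ and $D=\log(40K^{2T})$.

At the start of a block, compute $w$ from (7) and declare every index active. At each step, play the action $a$ for which the active indices with $\mu_i(s)=a$ have the largest total weight. Deactivate the other indices. The final active set $I$ has weight $w(I)\ge x$.

Let $g$ be the ratio of the final to the initial norm in the block, with $g=0$ if the block starts at $0$. Set
$$z_i=\frac{x\,\mathbf 1_{\{i\in I\}}}{w(I)},\qquad U=(2g)^p,\qquad V=1.$$
Then $z_i\in[0,1]$, $\sum_iw_iz_i=x$ and $W=4g^2$.

Choose $i$ with $\pi_i\le2\pi$. Then $\pi(\mu_i(s)|s)\ge1/(2k)$, so the law of a block under $\mu_i$ is at most $(2k)^T$ times its law under $\pi$. Couple the actual block with a run of $\mu_i$ until their first disagreement. The two coincide on $\{i\in I\}$. Conditionally on the past, this gives
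$$\mathbb E[z_iU]\le\mathbb E^{\mu_i}U\le(2k)^T2^{-p}\le k^{2T}4^{-k^T}\le\tfrac14.$$
Also, $e^{-D}\mathbb EW\le1/10$. Each factor $e^\varepsilon E_i$ in (8) thus has conditional mean at most $1.35\,e^{0.1}<2$. After $j$ blocks,
$$\mathbb E\|s_{jT}\|^2\le v_i^{-1/\eta}\,2^{-j}\|s_0\|^2.$$
The growth bound covers the intermediate times.

(b) Take the graph whose nodes are the pairs $(j,u)$, with a phase $j\in\mathbb Z_T$ and a register $u\in\mathcal A^{\mathbb Z_T}$. Action $a$ overwrites $u_j$ with $a$ and advances the phase. Every edge has gain $\Lambda>1$.

Let $\Theta=\mathcal A^{\mathbb Z_T}$. Set $\delta_\theta=(4\Lambda^T)^{-p}$ on edges whose new register is $\theta$, and $\delta_\theta=1$ on all others. Let $\Pi$ consist of the policies $\pi_\theta$ that play $\theta_j$ in phase $j$. After $T$ steps of $\pi_\theta$ without erasure, the register equals $\theta$. Hence system $\theta$ satisfies (14) with $K=\Lambda$.

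On each edge, exactly one $\theta$ has $\delta_\theta\ne1$. Lemma 2 with uniform weights gives
$$\max_\theta\mathbb E_\theta\|s_t\|^2\ge\big(4^{-p/k^T}\Lambda^{2-pT/k^T}\big)^t\|s_0\|^2.$$
The exponent of $\Lambda$ is positive, so this diverges when $\Lambda$ is large. ∎

### 4.3 Learning the Lyapunov function

Now suppose that the controller has a finite or countable list of critics $L_1,L_2,\dots$, with orders $p_1,p_2,\dots$.

**Definition 2.** A system is *admissible* if the following two conditions hold.

- For each $q>0$, there is $K_q<\infty$ with $\mathbb E[\|s'\|^q|s,a]\le K_q\|s\|^q$ for all $s,a$.
- Condition (2) holds with $(L,p)=(L_j,p_j)$ for some $j$, some $\pi\in\Pi$ and some $\lambda<1$.

The controller knows none of $j,\pi,\lambda,K_q$. The first condition holds for linear growth with bounded or Gaussian multiplicative noise.

We first describe a switching rule. Fix a Borel function $N\ge0$, numbers $x_j>0$ with $\sum_jx_j\le1$, and learning controllers $\sigma_{j,n}$. The rule proceeds in rounds $n=1,2,\dots$. Write $h=\lceil\log(n+2)\rceil$.

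Round $n$ consists of one trial for each listed index $j\le h$, in increasing order. A trial that starts at $s$ runs a fresh copy of $\sigma_{j,n}$. It ends at the first elapsed time $t\ge1$ for which
$$N(s_t)>e^{x_jn}e^{-t/h}N(s). \tag{15}$$
A trial may last forever.

**Lemma 5.** Suppose that $N$ satisfies (3) for some $q>0$ and $K\ge1$. Suppose that, for one fixed $j$ and all large $n$, there are $r_n\ge q$ and $C_n\ge1$ such that $\sigma_{j,n}$ satisfies
$$\mathbb EN(s_t)^{r_n}\le C_ne^{-r_nt/h}N(s_0)^{r_n}\quad\text{for all }s_0,t, \tag{16}$$
and
$$(x_jr_n-q)\,n\ge\sqrt n+\log C_n. \tag{17}$$
Then the switching rule satisfies $\sum_t\mathbb EN(s_t)^q\le CN(s_0)^q$, with $C$ independent of $s_0$.

*Proof.* Consider trial $l$ of round $n$, with initial state $s$ and length $\tau\le\infty$. If $N(s)=0$, then $N$ remains zero, so assume that $N(s)>0$. Put
$$H=e^{x_ln},\qquad\Gamma_n=K^q\sum_{t\ge0}e^{-qt/h}\le K^q(1+h/q).$$
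Before time $\tau$, the state stays within the envelope in (15). Hence
$$\sum_{t<\tau}N(s_t)^q\le K^{-q}\Gamma_nH^qN(s)^q.$$
By (3), it follows that
$$\mathbb E[N(s_\tau)^q;\tau<\infty]\le\sum_{t\ge0}\mathbb E[N(s_{t+1})^q;\tau>t]\le\Gamma_nH^qN(s)^q. \tag{18}$$

For $l=j$ and large $n$, a better bound is available. On $\{\tau=t\}$,
$$N(s_t)^q\le N(s_t)^{r_n}\big(He^{-t/h}N(s)\big)^{q-r_n}.$$
Summing over $t$ and using (16) gives
$$\mathbb E[N(s_\tau)^q;\tau<\infty]\le C_n\Gamma_nH^{q-r_n}N(s)^q. \tag{19}$$

Let $Y_n$ be the expectation of $N^q$ at the start of round $n$, counted as zero if that round never starts. Condition successively at the starts of the trials. By (18), $Y_{n+1}\le\Gamma_n^he^{qn}Y_n$ for every $n$. For large $n$, (17) and (19) improve this to
$$Y_{n+1}\le\Gamma_n^hC_ne^{(q-x_jr_n)n}Y_n\le e^{-\sqrt n/2}Y_n,$$
because $h\log\Gamma_n=o(\sqrt n)$. Consequently,
$$Y_n\le C'e^{-n^{3/2}/4}N(s_0)^q.$$
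The expected sum of $N^q$ over round $n$ is at most $h\Gamma_n^he^{qn}Y_n$. These bounds are summable over $n$. ∎

**Theorem 3.**

(a) Suppose that
$$\sum_j\frac{2k}{p_j}\le1. \tag{20}$$
Then one controller, depending only on $\Pi$ and the list $(L_j,p_j)$, satisfies
$$\sum_{t\ge0}\mathbb E\|s_t\|^2\le C\|s_0\|^2$$
on every admissible system, with $C$ depending on the system. In particular, the closed loop is MSS and $s_t\to0$ almost surely.

(b) If the orders $p_j$ violate (20), there are critics with quadratic $L_j^2$, a finite class $\Pi$ and finitely many admissible systems that no learning controller makes all MSS.

*Proof.* (a) Use the switching rule with $N=\|\cdot\|$ and $x_j=2k/p_j$. Put $q_j=p_j/k=2/x_j\ge2$. Let $\sigma_{j,n}$ be Algorithm 1 with
$$L=L_j,\quad p=p_j,\quad q=q_j,\quad\lambda=e^{-3/h},\quad K=h,\quad\varepsilon_t\equiv\frac1{3h}.$$
For these parameters, $\varrho=e^{-3/h}$.

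Fix an admissible system and its index $j$. By Lemma 1, some listed policy $\pi_i$ itself satisfies (2) for $(L_j,p_j)$ with a factor smaller than one. For all large $n$, Theorem 1(a) therefore applies to $\sigma_{j,n}$ with this fixed $i$ and $\zeta=0$. It gives
$$\mathbb E\|s_t\|^{q_j}\le C_ne^{-2q_jt/h}\|s_0\|^{q_j},$$
where $C_n\ge1$ and $\log C_n=O(h\log^2h)$.

To include equality in (20), we raise the order slightly. Put $\kappa=h^{-2}$ and $r_n=q_j+\kappa$. Under any controller,
$$\mathbb E\|s_t\|^{q_j+1}\le K_{q_j+1}^t\|s_0\|^{q_j+1}.$$
Hölder's inequality with weights $1-\kappa$ and $\kappa$ then yields
$$\mathbb E\|s_t\|^{r_n}\le C_n\exp\Big(-\frac{2(1-\kappa)q_jt}{h}+\frac{t\log K_{q_j+1}}{h^2}\Big)\|s_0\|^{r_n}.$$
For large $h$, this implies (16). Moreover, $(x_jr_n-2)n=x_jn/h^2$, so (17) holds with $q=2$ for large $n$. Lemma 5 proves the claim.

(b) Choose a finite $m$ such that
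$$Z=\sum_{j\le m}\frac k{p_j}>\frac12.$$
Take a graph with nodes $y_1,\dots,y_m,u_1,\dots,u_m$ and the following edges.

- From $y_l$ with $l<m$, action $1$ leads to $y_{l+1}$ and every other action leads to $u_l$, with gain $1/2$.
- From $y_m$, every action leads to $u_m$, with gain $1/2$.
- From each $u_l$, every action leads to $y_1$, with gain $\Lambda>1$.

Let $\Theta=\{1,\dots,m\}\times\mathcal A$. For $\theta=(j,a)$, set $\delta_\theta=(2\Lambda)^{-p_j}$ on the edge that leaves $u_j$ under action $a$. Set $\delta_\theta=1$ on all other edges.

For $j\le m$, let $L_j$ be the diagonal Euclidean norm with weight $1$ on $y_1,\dots,y_j,u_j$ and weight $2\Lambda$ on the other nodes. Any remaining critics can be $\|\cdot\|$. The policy $\pi_{(j,a)}$ plays $2$ at $y_j$, plays $a$ at $u_j$, and plays $1$ elsewhere.

In system $(j,a)$, this policy multiplies $L_j$ by at most $1/2$ at every node other than $u_j$. At $u_j$, the $p_j$-th moment of the multiplier is $\Lambda^{p_j}(2\Lambda)^{-p_j}=2^{-p_j}$. Thus every system is admissible, with $\lambda=1/2$.

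Apply Lemma 2 with $\omega_{(j,a)}=1/(p_jZ)$ and $s_0=e_{y_1}$. On each edge leaving a node $u_l$, the weighted geometric mean of the $\delta_\theta$ is $(2\Lambda)^{-1/Z}$. Every path uses such an edge at least once in every $m+1$ steps. Therefore
$$\max_\theta\mathbb E_\theta\|s_t\|^2\ge4^{-t}(2\Lambda)^{(2-1/Z)\lfloor t/(m+1)\rfloor}.$$
Since $Z>1/2$, this diverges when $\Lambda$ is large. ∎

**Remark 3.** Offline data and a fixed rate of simulation do not move these thresholds. Suppose that, before time $t$, the controller may also sample $M_0+Mt$ transitions at state–action pairs of its choice. In Theorems 2(b) and 3(b), halve every $\delta_\theta$, which preserves the hypotheses.

Each simulated transition now returns $0$ with probability at least $1/2$ under every $\theta$. Restrict the proof of Lemma 2 to the event that all of them do. The lower bounds lose a factor of at most $2^{M_0+(M+1)t}$, so they still diverge for a larger $\Lambda$ that does not depend on $M_0$.

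### 4.4 Clipped cost

The lower bounds are driven by rare, large excursions. The clipped cost $c(s)=\min(\|s\|^2,\bar c)$ of [1] limits their effect. For this cost, neither a critic nor a higher moment is needed.

**Theorem 4.** Let $N$ be either $\|\cdot\|$ or $\sqrt c$. There is one controller, depending only on $\Pi$ and $N$, with the following property. Suppose that $N$ satisfies (3) with $q=2$ and some $K$. Suppose also that, for some $\pi\in\Pi$, $C\ge1$ and $\lambda<1$,
$$\mathbb E^\pi N(s_t)^2\le C\lambda^{2t}N(s_0)^2\quad\text{for all }s_0,t.$$
Then $\sum_t\mathbb Ec(s_t)<\infty$. Hence $s_t\to0$ almost surely, and the closed loop is MSS if $\mathcal S$ is bounded.

*Proof.* Use the switching rule with $\sigma_{j,n}=\pi_j$ and $x_j=2^{-j}$. Choose $\zeta>0$ with $e^\zeta\lambda^2<1$, and then $j$ with $\pi_j\le e^\zeta\pi$. Comparing path laws gives
$$\mathbb E^{\pi_j}N(s_t)^2\le C(e^\zeta\lambda^2)^tN(s_0)^2.$$
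For large $n$, conditions (16) and (17) thus hold with $r_n=2$, $C_n=C$ and $q=x_j$. Condition (3) of this order follows from Jensen's inequality. The switching rule does not depend on $q$, so Lemma 5 gives $\sum_t\mathbb EN(s_t)^q<\infty$. Finally, $c\le\bar c^{\,1-q/2}N^q$. ∎

## 5 Illustrative example

Consider a switched linear system $s_{t+1}=A_{a_t,t}s_t$. The random matrices are independent and identically distributed over time, with unknown laws and finite $p$-th moments. Suppose that a known norm $L$ satisfies
$$\min_a\mathbb EL(A_as)^p<\lambda^pL(s)^p\quad\text{for all }s\ne0.$$
The policy
$$\pi(a|s)\propto\big(\lambda^pL(s)^p-\mathbb EL(A_as)^p\big)_+$$
satisfies (2) and is a continuous function of $s/\|s\|$. Such policies form a separable class. Theorem 1 therefore applies without prior knowledge of the switching law.

For three actions, $\lambda=0.8$ and $K=1.5$, formula (11) gives the following rates.

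| Order $p$ | Minimax root mean square rate | MSS can be guaranteed |
|---|---|---|
| $2$ | $1.216$ | no |
| $4$ | $0.986$ | yes |
| $\ge6$ | $0.800$ | yes |

The first row is attained by a scalar plant with pole $1.5$ whose deadbeat input is sent over one of three channels. Two channels never deliver. The third loses a packet with probability $(0.8/1.5)^2<0.285$.

After $n$ offline tests of each channel, a stabilizing policy is identified with probability at least $1-0.285^n$. However, the event that all tests fail has positive probability in all three systems, and Theorem 1(b) applies conditionally on it. For every $n$, the worst-case root mean square rate is therefore still at least $1.216$, even if learning continues after deployment.

## 6 Conclusion and discussion

We have determined which moment assumptions allow a model-free learning loop to be mean square stable. With $k$ actions, an arbitrary separable policy class and arbitrary growth constants, a given Lyapunov function must have order $2k$. A list of $m$ candidates requires order $2km$, and the absence of a candidate requires an order exponential in the settling time. Enlarging the policy class affects the transient, whereas uncertainty about the Lyapunov function affects whether stability can be guaranteed at all.

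Several questions remain. The lower bounds are worst-case statements, and structured plants may need less. Theorem 2 leaves a factor $T$ open. The transient constants, especially in Theorems 3 and 4, can be very large. Finally, for a finite softmax ensemble, each step of Algorithm 1 requires only the $k$-dimensional convex minimization (5). We do not have an efficient implementation for a full neural network class.

## References

[1] M. Han, L. Zhang, C. Liu, Z. Zhou, J. Wang, W. Pan. Reinforcement learning for control with probabilistic stability guarantee: a finite-sample approach. arXiv:2603.00043, 2026.

[2] M. Han, L. Zhang, J. Wang, W. Pan. Actor-critic reinforcement learning for control with stability guarantee. *IEEE Robotics and Automation Letters* 5, 2020.

[3] N. Boffi, S. Tu, N. Matni, J.-J. Slotine, V. Sindhwani. Learning stability certificates from data. *Conference on Robot Learning*, 2020.

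[4] A. Koochakzadeh, J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.

[5] The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.

[6] P. Coppens, P. Patrinos. Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062, 2022.

[7] K. Gatsis, G. J. Pappas. Statistical learning for analysis of networked control systems over unknown channels. *Automatica* 125, 2021.

[8] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* 6, 1985.

[9] M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Transactions on Automatic Control* 31, 1986.

[10] M. G. Safonov, T.-C. Tsao. The unfalsified control concept and learning. *IEEE Transactions on Automatic Control* 42, 1997.

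[11] Y. Li, J. Preiss, N. Li, Y. Lin, A. Wierman, J. Shamma. Online switching control with stability and regret guarantees. *Learning for Dynamics and Control*, 2023.

[12] M. Athans, R. Ku, S. Gershwin. The uncertainty threshold principle. *IEEE Transactions on Automatic Control* 22, 1977.

[13] G. Ranade, A. Sahai. Control capacity. *IEEE Transactions on Information Theory* 65, 2019.

[14] Z. Guo. Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems. arXiv:2610.34197, 2026.

[15] N. Merhav. On optimum strategies for minimizing the exponential moments of a given cost function. arXiv:1103.2882, 2011.

[16] A. Biswas, V. S. Borkar. Ergodic risk-sensitive control: a survey. arXiv:2301.00224, 2023.

[17] L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

[18] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

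[19] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32, 2002.

[20] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly* 74, 1967.

[21] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B* 86, 2024.

[22] P. Auer, P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning* 36, 1999.

[23] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
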